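\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{A Short Proof of the Regret Bound for a Variant of Squint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the second-order quantile regret bound of \citet{luo2026short} for Squint with a shared variance term.
The existing proof relies on the Laplace approximation and case analysis of \citet{koolen2015second}.
We replace these by Jensen's inequality on one explicit interval of learning rates, with no loss in the constants.
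\end{abstract}

\section{Expert Problem and the Squint Variant}

The expert problem is a game with $N$ experts and $T$ rounds.
In round $t$, a learner picks a distribution $p_t\in\Delta_N$, then sees an adversarial loss vector $\ell_t\in[0,1]^N$ and pays $\inner{p_t,\ell_t}$.
Its regret to expert $i$ in that round is $r_{t,i}=\inner{p_t,\ell_t}-\ell_{t,i}\in[-1,1]$, and we write $R_{t,i}=\sum_{s=1}^t r_{s,i}$.
For $\epsilon\in[1/N,1)$, the $\epsilon$-quantile regret $\Reg_\epsilon$ is the $\lfloor\epsilon N\rfloor$-th largest of $R_{T,1},\dots,R_{T,N}$.

The Squint algorithm of \citet{koolen2015second} is built on the potential
\[
\Phi(R,V)=\int_0^{1/2}\frac{e^{\eta R-\eta^2V}-1}{\eta}\,d\eta .
\]
As in their analysis, we make the integrand positive by cutting off the smallest learning rates.
Set
\[
\delta=\frac{1}{2T+2}\qquad\text{and}\qquad L=\frac12+\ln(T+1).
\]

\begin{lemma}\label{lem:cut}
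If $R\ge -T$ and $0\le V\le T$, then
$\displaystyle\int_\delta^{1/2}\frac{e^{\eta R-\eta^2V}}{\eta}\,d\eta\le\Phi(R,V)+L$.
\end{lemma}
\begin{proof}
On $(0,\delta]$, the integrand of $\Phi$ is at least $R-\eta V\ge-(T+1)$, because $e^y-1\ge y$.
This range therefore contributes at least $-\frac12$.
On $[\delta,\frac12]$, the term $-1/\eta$ contributes $-\ln(T+1)$.
\end{proof}

\paragraph{The Variant and Its Potential}
Squint keeps one variance term per expert, whereas the variant of \citet{luo2026short} keeps a single one, $V_t=\sum_{s=1}^t v_s$.
With $w_{t,i}(\eta)=e^{\eta R_{t,i}-\eta^2V_t}$, it is defined by
\[
p_{t,i}\propto\int_0^{1/2}w_{t-1,i}(\eta)\,d\eta,
\qquad
q_{t,i}\propto\int_0^{1/2}\eta\,w_{t,i}(\eta)\,d\eta,
\qquad
v_t=\sum_{i=1}^N q_{t,i}r_{t,i}^2,
\]
where $q_t\in\Delta_N$.
The last sum depends continuously on $v_t$ through $q_t$ and takes values in $[0,1]$.
Hence a solution $v_t$ exists, and every solution lies in $[0,1]$.
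Any solution may be used, and we always have $0\le V_T\le T$.
The next lemma is Luo's, and so is its proof, which we give in pointwise form.

\begin{lemma}\label{lem:potential}
The Squint variant satisfies $\sum_{i=1}^N\Phi(R_{T,i},V_T)\le0$.
\end{lemma}
\begin{proof}
We have $e^{y-y^2}\le1+y$ for $y\ge-\frac12$ \citep[Lemma~2.4]{cesa2006prediction}, since the derivative $y(1+2y)/(1+y)$ of $\ln(1+y)-y+y^2$ has the sign of $y$ for $y>-\frac12$.
Thus, for $\eta\in(0,\frac12]$,
\[
w_{t,i}\bigl(1+\eta^2(v_t-r_{t,i}^2)\bigr)
\le w_{t,i}\,e^{\eta^2(v_t-r_{t,i}^2)}
= w_{t-1,i}\,e^{\eta r_{t,i}-\eta^2r_{t,i}^2}
\le w_{t-1,i}(1+\eta r_{t,i}),
\]
which rearranges to
\[
\frac{w_{t,i}-w_{t-1,i}}{\eta}\le w_{t-1,i}\,r_{t,i}+\eta\,w_{t,i}\,(r_{t,i}^2-v_t).
\]
Integrate over $\eta$ and sum over $i$.
The two terms on the right become multiples of $\sum_i p_{t,i}r_{t,i}=0$ and $\sum_i q_{t,i}(r_{t,i}^2-v_t)=0$.
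So $\sum_i\Phi(R_{t,i},V_t)$, which starts at $0$, is nonincreasing in $t$.
\end{proof}

To pass from Lemma~\ref{lem:potential} to a regret bound, \citet{luo2026short} refers to the proof of \citet[Theorem~4]{koolen2015second}, where most of the work lies.
That proof bounds the exponent $\eta R-\eta^2V$ from below on an interval next to its maximizer $R/(2V)$, which leaves a nonlinear inequality to be solved for $R$.
It needs a second interval and a second calculation when the maximizer exceeds $\frac12$.
The extensions of Squint's bound by \citet{koolen2015relative} and \citet{mhammedi2019lipschitz} build on the same argument.

\section{A Proof by Jensen's Inequality}

We instead average the exponent over an interval that does not depend on $R$.
The resulting inequality is linear in $R$, and a single interval serves for both small and large $V$.

\begin{theorem}[\citealp{luo2026short}]\label{thm:main}
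For all $\epsilon\in[1/N,1)$ simultaneously, the Squint variant guarantees
\[
\Reg_\epsilon\le\sqrt{2V_T}\left(1+\sqrt{2\ln\!\left(\frac{\frac12+\ln(T+1)}{\epsilon}\right)}\right)
+5\ln\!\left(1+\frac{1+2\ln(T+1)}{\epsilon}\right).
\]
\end{theorem}
\begin{proof}
Write $R=\Reg_\epsilon$, $V=V_T$ and $a=\sqrt{\ln(L/\epsilon)}$, so that the claim reads
\[
R\le(2a+\sqrt2)\sqrt V+5\ln\bigl(1+2e^{a^2}\bigr).
\]
Since $R\le T$ and $5\ln2>3$, we may assume $T\ge4$.
Then $L>2$ and $a>\sqrt{\ln2}>\frac34$.

At least $\lfloor\epsilon N\rfloor\ge\epsilon N/2$ experts have $R_{T,i}\ge R$.
Sum Lemma~\ref{lem:cut} over all $N$ experts, keep only these on the left, and apply Lemma~\ref{lem:potential} on the right.
This gives
\begin{equation}\label{eq:integral}
\int_\delta^{1/2}\frac{e^{\eta R-\eta^2V}}{\eta}\,d\eta\le\frac{2L}{\epsilon}=2e^{a^2}.
\end{equation}

Now draw $\eta$ uniformly from
\[
[\,a\lambda,\ (a+2)\lambda\,],\qquad\text{where}\qquad\lambda=\frac{1}{\sqrt V+2a+4}.
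\]
The right endpoint is at most $\frac12$.
The left endpoint is at least $\delta$, because $\sqrt V+4\le\frac T2+T\le2aT$.
We have $\E[\eta]=(a+1)\lambda$ and $\E[\eta^2]=\bigl((a+1)^2+\frac13\bigr)\lambda^2$.
By \eqref{eq:integral} and Jensen's inequality for $\exp$ and $-\ln$,
\[
2e^{a^2}\ge2\lambda\,\E\Bigl[e^{\eta R-\eta^2V-\ln\eta}\Bigr]
\ge\frac{2}{a+1}\exp\Bigl((a+1)\lambda R-\bigl((a+1)^2+\tfrac13\bigr)\lambda^2V\Bigr).
\]
Take logarithms, use $a^2+\ln(a+1)\le a(a+1)$, and divide by $(a+1)\lambda$.
As $\lambda\sqrt V\le1$, we get
\begin{equation}\label{eq:final}
R\le\frac a\lambda+\Bigl(a+\frac43\Bigr)\lambda V
\le\Bigl(2a+\frac43\Bigr)\sqrt V+2a^2+4a.
\end{equation}
The claim follows from $\frac43<\sqrt2$ and $2a^2+4a\le4a^2+2\le5\ln\bigl(2e^{a^2}\bigr)$.
\end{proof}

The bound \eqref{eq:final}, proved for $T\ge4$, is slightly stronger than the theorem.
The proof also accounts for the rounding in the definition of $\Reg_\epsilon$: the bound of \citet{koolen2015second}, taken as stated for the best $\lfloor\epsilon N\rfloor$ experts, would have $\lfloor\epsilon N\rfloor/N$ in place of $\epsilon$.

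Averaging an exponent under a comparator distribution is a standard device in the analysis of exponential weights.
The closest earlier use is by \citet[Section~5]{hoeven2018many}, who apply it to iProd and Squint with a proper prior on $\eta$.
They condition that prior on an interval $[\hat\eta/2,\hat\eta]$, and their bound loses a factor of two in the leading term.
What is specific to this note is the choice of the uniform distribution above, which keeps the constants and removes the case analysis.

Finally, the same proof yields the extension to a prior $\pi\in\Delta_N$ mentioned by \citet{luo2026short}.
Multiply the unnormalized weights of both $p_{t,i}$ and $q_{t,i}$ by $\pi_i$, so that the proof of Lemma~\ref{lem:potential} gives $\sum_i\pi_i\Phi(R_{T,i},V_T)\le0$.
For any $u\in\Delta_N$ with $\KL(u,\pi)<\infty$, put $R=\sum_iu_iR_{T,i}$.
Jensen's inequality gives $\sum_i\pi_ie^{\eta R_{T,i}}\ge e^{\eta R-\KL(u,\pi)}$, so Lemma~\ref{lem:cut} implies \eqref{eq:integral} with $a^2=\KL(u,\pi)+\ln L$.
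The regret against $u$ therefore obeys the bound of Theorem~\ref{thm:main} with $1/\epsilon$ replaced by $e^{\KL(u,\pi)}$.

\end{document}
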